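\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb, mathtools}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Coal}{\mathcal{C}}
\newcommand{\Rz}{\mathbb{R}^n_0}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The price of a fair censorship attack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the censorship attack of Yeo and Zhang, $n$ validators join a coalition in random order until it is powerful enough to censor the rest and large enough to escape detection. Jiang, Yeo and Wen showed that whales can lose from this attack in expectation, and proposed the loss as a deterrent. We ask whether the attack contract can remove the deterrent, and at what price. Suppose that voting powers are public and that the contract can commit to calling the attack off, with a probability that depends on who has joined. If each validator can be excluded, some such contract censors with positive probability and gives everyone exactly the honest reward in expectation. With both thresholds bounded away from $1$, the least call-off probability is $O\bigl(\alpha+\sqrt{H/\log(1/H)}\bigr)$ as the largest power $\alpha$ tends to $0$, where $H$ is the sum of the squared powers. If moreover the required fraction of validators exceeds the power threshold by a constant and $H\geq2/n$, this order is exact and we find the leading constant. In that regime, no rule that keeps the contract open for longer is cheaper by more than a constant factor.

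\keywords{Blockchains \and Censorship resilience \and Weighted voting.}
\end{abstract}

\section{Introduction}
A coalition with enough voting power can ignore the other validators of a blockchain and divide their block rewards. Yeo and Zhang~\cite{yeo} showed that one public contract suffices to assemble such a coalition. Validators sign up in random order, and the contract closes once the coalition has power at least $t$. To avoid detection, the coalition must also have at least $k$ members.

Jiang, Yeo and Wen~\cite{jiang} found that the second requirement works against large validators. In a population of a few whales and many minnows, there is a range of $k$ in which the whales expect less from the attack than from honest play. They argue that the whales will then withhold their support.

Their analysis takes the contract as given, but the contract is written by the attacker. We therefore ask: \emph{can the contract be changed so that no validator expects to lose, and how much of the attack must be given up?} We call such an attack \emph{fair}. The total reward is fixed, so a fair attack must give all $n$ validators exactly their honest rewards in expectation, however different their powers are.

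We allow only a small change. The arrival order stays uniform, the thresholds stay the same, and there are no side payments. Once the coalition has formed, the contract tosses a coin whose bias depends on the coalition, and either launches the attack or calls it off. This is enough for fairness, and when individual powers are small the attack almost never has to be called off.

\subsection{Our contributions}
Let $\delta^*$ be the least call-off probability of a fair contract. Let $\alpha$ be the largest voting power and $H$ the sum of the squared powers. We assume $t\geq\frac12$, $k<n$, public powers, and a contract that can commit to its coin.

\begin{itemize}
\item (Existence.) A fair attack that censors someone exists if and only if the ``no big player'' assumption $\alpha\leq1-t$ of~\cite{yeo} holds, and we give one in closed form (\Cref{thm:exist}). Whenever the whales of~\cite{jiang} lose, we also give the optimal rule (\Cref{prop:whales}).

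\item (Price.) Let $\alpha\to0$ with $t$ and $p=k/n$ bounded away from $1$. For all power distributions, an entropy formula gives $\delta^*$ up to a factor $1+o(1)$ and an additive error smaller than every power of $H$. It implies
\[
\delta^*=O\Bigl(\alpha+\sqrt{H/\log(1/H)}\Bigr)
\]
(\Cref{thm:main}). If $p$ exceeds $t$ by a constant and $H\geq2/n$, this order is exact. More precisely,
\[
\delta^*\sim\frac{1-p}{p}\,\alpha
\qquad\text{or}\qquad
\delta^*\sim\sqrt{\frac{1-p}{p}\cdot\frac{H-1/n}{\log(1/H)}}
\]
according as the effective number of whales $H/\alpha^2$ is much smaller or much larger than $\log(1/H)$ (\Cref{thm:explicit}).

\item (Waiting.) The contract could instead stay open and admit more validators. In the regime of \Cref{thm:explicit}, every fair rule of this kind gives up censored power of order at least $\delta^*$ (\Cref{thm:wait}).

\item (Numerical examples.) In the two-whale model of Ethereum at the coalition size singled out in~\cite{jiang}, calling off $4.8\%$ of the attacks removes the whales' loss.
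\end{itemize}

\subsection{Related work}
\paragraph{Blockchain censorship attacks.}
Yeo and Zhang~\cite{yeo} prove that joining their attack is an equilibrium. They note that a validator may still prefer that no attack take place. Jiang, Yeo and Wen~\cite{jiang}, the closest work to ours, prove that this happens to whales when there are two types of validators and $n$ and $k$ are large enough. Chung and Liu-Zhang~\cite{chung} study the coordination of a related equivocation attack. We know of no earlier work on making the censorship attack fair.

\paragraph{Unbiased ratio estimation.}
A validator's share of the coalition is a ratio estimator of its power. For samples of fixed size, Lahiri~\cite{lahiri} and Midzuno~\cite{midzuno} showed that ratio estimators become unbiased when a sample is selected with probability proportional to its total size; see also~\cite{arratia}. When the coalition size is constant, the rule of \Cref{thm:exist} is Lahiri's rejection scheme. We extend it to the stopped coalition. Its rejection probability need not tend to $0$, and our main results concern the least rejection probability that suffices.

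\paragraph{Depth and large deviations.}
The number $1-\delta^*$ is the zonoid depth~\cite{koshevoy} of the honest reward vector in the law of the attack's reward vector. Estimating half-space depth by entropy, through exponential tilting, goes back to Dyer, F\"uredi and McDiarmid~\cite{dyer} for the cube; see~\cite{brazitikos,pafis} for log-concave measures and convex bodies. We adapt this method to stopped ratios. The two scales in our answer are those of Montgomery-Smith's estimate for Rademacher sums~\cite{montgomery}, and the proof of \Cref{thm:wait} ends with the standard argument for the level-1 inequality~\cite{odonnell}.

\subsection{Organisation}
\Cref{sec:background} sets up the model. \Cref{sec:fair} constructs fair attacks and solves the case of whales and minnows. \Cref{sec:price} determines the price of fairness for general distributions. \Cref{sec:numerics} gives examples, and \Cref{sec:discussion} discusses limitations and open problems.

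\section{Background and notation}\label{sec:background}
\paragraph{Notation.}
For $x\in\mathbb{R}^n$ and $B\subseteq[n]$, write $x(B)=\sum_{i\in B}x_i$. The space of vectors with sum zero is $\Rz$, and $\|\cdot\|$ is the Euclidean norm. We write $\one$ for the all-ones vector, $e_i$ for the unit vectors, and $\one\{\cdot\}$ for an indicator. The symbols $\vee$ and $\wedge$ denote maximum and minimum. The binary relative entropy is
\[
d(x\|q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q},
\]
with the value $+\infty$ for $x\notin[0,1]$.

\subsection{Glossary}
\begin{description}
\item[$t$, $k$, $p$:] The power threshold, the required coalition size, and $p=k/n$.
\item[$\alpha$, $H$:] $\max_iv_i$ and $\sum_iv_i^2$. They satisfy $1/n\leq H\leq\alpha\leq\sqrt H$.
\item[$\Coal$, $K$, $S$:] The coalition, its size and its power.
\item[$r$:] The centred vector of expected returns per unit of power.
\item[$\delta^*$:] The least call-off probability of a fair rule.
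\end{description}

\subsection{Model}
\paragraph{Attack model.}
We follow~\cite{jiang}. The validators have powers $v_1,\dots,v_n>0$ with sum $1$, and honest play pays $v_i$ to validator $i$. Fix $t\in[\frac12,1)$ and $1\leq k<n$. Validators arrive in uniformly random order, and $S_j$ is the power of the first $j$. The coalition $\Coal$ consists of the first
\[
K=\min\{j\geq k\mid S_j\geq t\}
\]
arrivals and has power $S=S_K$. The attack pays $v_iY_i$ to validator $i$, where $Y_i=\one\{i\in\Coal\}/S$. For $\theta\in\Rz$, put
\[
X_\theta\coloneqq\frac{\theta(\Coal)}{S},\qquad
r_i\coloneqq\E[Y_i]-\frac1n\sum_j\E[Y_j].
\]
Then $r\in\Rz$ and $\E[X_\theta]=\ip\theta r$.

\begin{definition}[Fair call-off rule]
A \emph{call-off rule} assigns a number $a=a(\Coal)\in[0,1]$ to each coalition. With probability $a$ everyone plays honestly, and otherwise the attack is launched. The rule is \emph{fair} if
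\[
v_i\,\E[a+(1-a)Y_i]\geq v_i\qquad\text{for all }i.
\]
We let $\delta^*$ be the minimum of $\E[a]$ over fair rules.
\end{definition}

A call-off rule preserves the incentive to join. A validator that joins while the contract is open receives at least $v_i$, and one that stays out receives at most $v_i$.

\section{Fair attacks}\label{sec:fair}
We first write fairness as a linear condition.

\begin{lemma}\label{lem:fair}
A fair rule pays each validator exactly $v_i$ in expectation. A rule is fair if and only if $\E[(1-a)Y_i]$ does not depend on $i$, that is, if and only if
\begin{equation}\label{eq:fair}
\E[aX_\theta]=\ip\theta r\qquad\text{for all }\theta\in\Rz.
\end{equation}
\end{lemma}
\begin{proof}
Since $\sum_iv_iY_i=1$, the expected rewards sum to $1$. Hence fairness means $\E[(1-a)Y_i]=\E[1-a]$ for all $i$. If the left side does not depend on $i$, multiplying by $v_i$ and summing shows that it equals $\E[1-a]$. Finally, a vector is constant if and only if it is orthogonal to $\Rz$.\qed
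\end{proof}

\begin{theorem}\label{thm:exist}
\begin{enumerate}
\item If $\alpha>1-t$, no fair rule ever censors a validator.
\item If $\alpha\leq1-t$, every launched attack censors someone, and the rule
\begin{equation}\label{eq:closed}
1-a=\frac{\kappa S}{n-K},\qquad\kappa\coloneqq\min\frac{n-K}{S}\geq1,
\end{equation}
is fair, the minimum being over arrival orders. In particular $\delta^*<1$.
\item If every $k$ validators have power at least $t$, then $\delta^*\leq\frac{1-t}{2-t}$. This bound is best possible when $\frac1{1-t}$ is an integer.
\end{enumerate}
\end{theorem}
\begin{proof}
A validator with $v_i>1-t$ belongs to every coalition. Thus $Y_i\geq1$, strictly whenever someone is censored, and the first claim follows from \Cref{lem:fair}.

If $\alpha\leq1-t$, then $K\leq n-1$. Given the first $K$ arrivals, the last of the $n$ arrivals is uniform outside $\Coal$. Hence
\[
\E\left[\frac{\one\{i\notin\Coal\}}{n-K}\right]=\frac1n,
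\qquad
\E[(1-a)Y_i]=\kappa\,\E\left[\frac1{n-K}\right]-\frac\kappa n.
\]
The last expression does not depend on $i$.

In the third case $K=k$ and $p=\E[S]\geq\frac12$, and \eqref{eq:closed} launches with probability $p/\max S$. Any $n-k$ validators hold at most $1-t$. As $k\geq n-k$, averaging gives $\max S\leq(1-t)p/(1-p)$. So the launch probability is at least
\[
p\vee\frac{1-p}{1-t}\geq\frac1{2-t}.
\]
For sharpness, take $k=\frac1{1-t}$ equal validators and one more of small power $\varepsilon$. Exactly one validator is left out. By \Cref{lem:fair}, the launch probability when $j$ is left out must be proportional to $1-v_j$. Hence $1-\delta^*=\frac{k}{(k+1)(1-\varepsilon)}$, which tends to $\frac1{2-t}$ as $\varepsilon\to0$.\qed
\end{proof}

The rule \eqref{eq:closed} is usually wasteful. An optimal rule holds a second weighted vote, with weights $v-\theta$ that may be negative, and needs its coin only for ties.

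\begin{proposition}\label{prop:dual}
We have $\delta^*=\max_{\theta\in\Rz}\E[1\wedge X_\theta]$. For a maximiser $\theta$, every optimal rule launches if $\theta(\Coal)<v(\Coal)$ and calls off if $\theta(\Coal)>v(\Coal)$. Moreover, $\delta^*\leq\delta$ for any $\delta>0$ such that
\begin{equation}\label{eq:criterion}
\Prob\bigl(X_\theta\geq\ip\theta r/\delta\bigr)\geq\delta\qquad\text{for all unit vectors }\theta\in\Rz.
\end{equation}
\end{proposition}
\begin{proof}
Minimising $\E[a]$ subject to \eqref{eq:fair} is a finite linear program, and $a\equiv1$ is feasible. Its Lagrangian is $\E[a+(1-a)X_\theta]$, whose minimum over all rules is $\E[1\wedge X_\theta]$. Strong duality and complementary slackness give the first two claims.

By homogeneity, \eqref{eq:criterion} extends to all nonzero $\theta$. Let $A$ be the event in \eqref{eq:criterion} and take $a=\delta\one\{A\}/\Prob(A)$. Then
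\[
\E[1\wedge X_\theta]\leq\delta+\ip\theta r-\E[aX_\theta]\leq\delta.
\]\qed
\end{proof}

In the model of~\cite{jiang} there are $w$ whales of power $\alpha$ and $n-w$ minnows of power $\varepsilon<\alpha$. If $N_K$ whales join, their share is $F=\alpha N_K/S$. The whale's gain is $\Phi=\E[F]$.

\begin{proposition}[Whales and minnows]\label{prop:whales}
Suppose that $\Phi<\alpha w$. An optimal rule calls off if $F<f$ and launches if $F>f$. The cutoff $f<\alpha w$ and the coin at $F=f$ are chosen so that
\begin{equation}\label{eq:whales}
\E[a(\alpha w-F)]=\alpha w-\Phi.
\end{equation}
Moreover $\delta^*\geq1-\frac{\Phi}{\alpha w}$, with equality if $\Prob(N_K=0)\geq1-\frac{\Phi}{\alpha w}$.
\end{proposition}
\begin{proof}
Equation \eqref{eq:whales} says that the whales together receive $\alpha w$. It is necessary for fairness, and by symmetry it is sufficient when $a$ is a function of $F$. As the cutoff and the coin's bias increase, the left side rises continuously from $0$ to $\E[(\alpha w-F)\vee0]\geq\alpha w-\Phi$. So the stated rule $a$ exists.

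For any fair $a'$ we have $\E[(a-a')(f-F)]\geq0$ and $\E[(a-a')(\alpha w-F)]=0$. Subtracting gives $\E[a]\leq\E[a']$. The last claim follows from \eqref{eq:whales} and $F\geq0$.\qed
\end{proof}

\section{Analysis of the price of fairness}\label{sec:price}
We return to arbitrary powers. Throughout this section, we fix $\gamma\in(0,\frac12]$ and assume
\begin{equation}\label{eq:margin}
q\coloneqq t\vee p\leq1-\gamma.
\end{equation}
We take $\alpha$ small, and all limits are as $\alpha\to0$, uniformly in $n,v,t,k$. Constants depend only on $\gamma$ and on parameters declared fixed. Note that $1/S\leq2$.

\subsection{The bias of the original attack}
Give the validators independent uniform arrival times $U_i\in(0,1)$. Let $B_s=\{i\mid U_i\leq s\}$, and let $T$ be the time of the $K$-th arrival, so that $\Coal=B_T$. For $\theta\in\Rz$,
\[
M_s\coloneqq\frac{\theta(B_s)}{1-s}=-\sum_i\theta_i\frac{\one\{U_i>s\}}{1-s},\qquad0\leq s<1,
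\]
is a martingale starting at $0$. We have $X_\theta=M_TZ$, where $Z\coloneqq(1-T)/S\leq2$.

\begin{lemma}\label{lem:conc}
For $x>0$, let $G_x$ be the event that $|T-q|\leq x$, $|S-q|\leq2x$ and $|K/n-q|\leq2x$. Then $\Prob(G_x^c)\leq8e^{-2x^2/H}$.
\end{lemma}
\begin{proof}
Let $s_-=(q-x)\vee0$ and $s_+=(q+x)\wedge1$. Apply Hoeffding's inequality~\cite{hoeffding}, using $1/n\leq H$. Except with the stated probability, both $v(B_s)$ and $|B_s|/n$ differ from $s$ by less than $x$ at $s=s_\pm$. Then both requirements are met at $s_+$, and one of them fails at $s_-$. Hence $s_-<T\leq s_+$ and $B_{s_-}\subseteq\Coal\subseteq B_{s_+}$.\qed
\end{proof}

\begin{lemma}\label{lem:bias}
The second moments of $M_{T\wedge s}$ and $X_\theta$ are $O(\|\theta\|^2)$, uniformly in $s$. Moreover, $\|r\|=O(\sqrt H)$ and $\|r\|_\infty=O(\alpha)$.
\end{lemma}
\begin{proof}
Assume $\alpha\leq\gamma/4$. If $T>s$, then $x([n]\setminus B_s)>\gamma$ for $x=v$ or for $x=\one/n$. The sum of $x_ix_jx_l$ over ordered triples of distinct validators outside $B_s$ is then at least $\gamma(\gamma-\alpha)(\gamma-2\alpha)$. Its mean is at most $(1-s)^3$, so $\Prob(T>s)=O((1-s)^3)$.

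The predictable variation of $M$ has density $\sum_i\theta_i^2\one\{U_i>s\}(1-s)^{-3}$. Hence
\[
\E\langle M\rangle_T\leq\|\theta\|^2\int_0^1\frac{\Prob(T>s)}{(1-s)^3}\,ds=O(\|\theta\|^2).
\]
This gives the moment bounds and $\E[M_T]=0$. By \Cref{lem:conc}, $\E[(Z-\frac{1-q}q)^2]=O(H)$. Therefore
\[
\ip\theta r=\E\bigl[M_T\bigl(Z-\tfrac{1-q}q\bigr)\bigr]=O(\|\theta\|\sqrt H),
\]
and $\theta=r$ gives the bound on $\|r\|$.

Next, let $T^i$ and $S^i$ be the closing time and the coalition's power when validator $i$ never arrives. They are independent of $U_i$. We have $i\notin\Coal$ if and only if $U_i>T^i$, and then $S=S^i$. Hence
\[
\E[Y_i]=\E\left[\frac1S\right]-\E\left[\frac{1-T^i}{S^i}\right].
\]
Let $T^+$ be the first time at which $v(B_s)\geq S+\alpha$, or $1$ if there is none. Then $T\leq T^i\leq T^+$ and $|S^i-S|\leq2\alpha$.

Condition on the history up to $T$, and let $0<x<1-T$. The absent validators arrive by time $T+x$ independently, each with probability at least $x$. By the exponential Markov inequality, the conditional probability of $T^+>T+x$ is at most
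\[
e\prod_{j\notin\Coal}\bigl(1-x(1-e^{-v_j/\alpha})\bigr)\leq\exp\left(1-\frac{x(1-S)}{2\alpha}\right).
\]
On $G_{\gamma/4}$ we have $1-S\geq\gamma/2$. So $\E[T^+-T]\leq4e\alpha/\gamma+\Prob(G_{\gamma/4}^c)=O(\alpha)$. It follows that $\E[Y_i]=\E[1/S]-\E[Z]+O(\alpha)$ for every $i$.\qed
\end{proof}

\subsection{The entropy formula}
The cancelled attacks must carry the whole bias $r$. If they have probability $\delta$, validator $i$ should appear in them with frequency about $q+qr_i/\delta$ rather than $q$. An event of probability $\delta$ can shift frequencies only as far as its entropy allows. This suggests the following definition.

\begin{definition}
Let $I(b)\coloneqq\sum_id(q+b_i\|q)$ and $L\coloneqq\log(1/\|r\|)$. Put
\[
D\coloneqq\min\{\delta>0\mid I(qr/\delta)\leq L\},
\]
with $D=0$ if $r=0$.
\end{definition}

If $r=0$ then $\delta^*=0$, so we assume $r\neq0$. By \Cref{lem:bias}, $L\to\infty$. The function $I$ is convex, and wherever it is finite it satisfies $2\|b\|^2\leq I(b)\leq\|b\|^2/(q(1-q))$. Hence
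\begin{equation}\label{eq:order}
D=\Theta\bigl(\|r\|_\infty+\|r\|/\sqrt L\bigr),\qquad\log(1/D)=L+O(\log L).
\end{equation}
We write $h\coloneqq H^{1/3}$, so that $\Prob(G_h^c)\leq8e^{-2H^{-1/3}}$. If all $q+b_i$ lie in a fixed compact subinterval of $(0,1)$, we also write
\begin{equation}\label{eq:lambda}
\lambda_i\coloneqq\log\frac{(q+b_i)(1-q)}{q(1-q-b_i)}=\frac{b_i}{q(1-q)}+O(b_i^2).
\end{equation}

\begin{lemma}\label{lem:tilt}
Fix $\beta>0$. There are $c,C>0$ such that the following holds for small $\alpha$. Let $b\in\Rz$ satisfy $q+b_i\in[\beta,1-\beta]$ for all $i$ and $I(b)\leq H^{-1/4}$. Then for every unit vector $\theta\in\Rz$,
\[
\Prob\bigl(X_\theta\geq\ip\theta b/q+c\bigr)\geq c\,e^{-I(b)-C\sqrt{I(b)}}.
\]
\end{lemma}
\begin{proof}
Write $I=I(b)$. Under a new measure $\Q$, let the $U_i$ be independent, with $\Q(U_i\leq q)=q+b_i$ and with constant density on each side of $q$. Then
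\[
\log\frac{d\Q}{d\Prob}=I+\sum_i\lambda_i\bigl(\one\{U_i\leq q\}-q-b_i\bigr).
\]
Under $\Q$ this has mean $I$ and, by \eqref{eq:lambda}, variance $O(I)$.

Let $\xi=\theta(B_q)-\ip\theta b$. Under $\Q$ it is a sum of independent centred terms, with variance in $[\beta/2,1]$ and fourth moment at most $1$. H\"older's inequality gives $\E_\Q[\xi\vee0]=\frac12\E_\Q|\xi|\geq\frac12(\beta/2)^{3/2}$. By the Paley--Zygmund inequality, $\Q(\xi\geq c_0)\geq c_0$ for a constant $c_0>0$.

Given $B_q$, the arrival times have the same law under $\Q$ as under $\Prob$. Thus $M_s$ is a martingale for $s\geq q$, and $\theta(B_s)/s$ is a backward martingale for $s\leq q$. Their increments from $q$ to $q+h$ and from $q$ to $q-h$, respectively, have second moment $O(h)$. Let $\omega=\sup_{|s-q|\leq h}|\theta(B_s)-\theta(B_q)|$. Doob's inequality gives
\[
\E_\Q[\omega]=O\bigl(\sqrt h+h\,\E_\Q|\theta(B_q)|\bigr)=O\bigl(\sqrt h+h\sqrt I\bigr)=o(1).
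\]

For a large constant $C$, the event
\[
A=\Bigl\{\xi\geq c_0,\ \ \omega\leq\tfrac{c_0}2,\ \ \log\tfrac{d\Q}{d\Prob}\leq I+C\sqrt I\Bigr\}
\]
therefore has $\Q(A)\geq c_0/2$. Hence $\Prob(A)\geq\frac{c_0}2e^{-I-C\sqrt I}$, which is much larger than $\Prob(G_h^c)$. On $A\cap G_h$,
\[
X_\theta\geq\frac{\ip\theta b+c_0/2}{S}\geq\frac{\ip\theta b}q+\frac{c_0}2-O(h\sqrt I).
\]
The claim follows with $c=c_0/4$.\qed
\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
We have $\delta^*=O(\|r\|)$. If $L\leq H^{-1/4}$, then $\delta^*\leq(1+o(1))D$.
\end{proposition}
\begin{proof}
\Cref{lem:tilt} with $b=0$ gives $\Prob(X_\theta\geq c)\geq c$. For small $\alpha$ we have $\|r\|\leq c^2$, so \eqref{eq:criterion} holds with $\delta=\|r\|/c$.

Now let $L\leq H^{-1/4}$ and fix $\zeta\in(0,1)$. Put $\delta=(1+\zeta)D$ and $b=qr/\delta$. By convexity, $I(b)\leq L/(1+\zeta)$ and $q+b_i\in[\zeta\gamma/2,1-\zeta\gamma/2]$. By \Cref{lem:tilt}, the probability in \eqref{eq:criterion} is at least $c\exp(-L/(1+\zeta)-C\sqrt L)$. For small $\alpha$ this exceeds $\delta=O(e^{-L})$.\qed
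\end{proof}

\begin{proposition}[Lower bound]\label{prop:lower}
If $L\leq H^{-1/4}$, then $\delta^*\geq(1-o(1))D$.
\end{proposition}
\begin{proof}
Fix $\zeta\in(0,1)$ and suppose that $\delta^*\leq\delta\coloneqq(1-\zeta)D$ for arbitrarily small $\alpha$. Mixing an optimal rule with $a\equiv1$ gives a fair rule with $\E[a]=\delta$. Define $\Q$ by $d\Q/d\Prob=a/\delta$, and put $b=qr/D$. By \eqref{eq:fair},
\begin{equation}\label{eq:Qmean}
q\,\E_\Q[X_\theta]=\frac{\ip\theta b}{1-\zeta}\qquad\text{for all }\theta\in\Rz.
\end{equation}
For any random variable $V$, the Jensen and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:transfer}
\E_\Q[V]\leq\log\frac1\delta+\log\E[e^V],\qquad
\E_\Q\bigl[|V|\one\{G_h^c\}\bigr]\leq\rho\sqrt{\E[V^2]},
\end{equation}
where $\rho=\Prob(G_h^c)^{1/2}/\delta$. By \eqref{eq:order}, $\rho\sqrt L\to0$.

\emph{Step 1: $I(b)=L$.} Take $\theta=e_i-\one/n$. Then $|X_\theta|\leq2$, and $q+qX_\theta=\one\{i\in\Coal\}+O(h)$ on $G_h$. So \eqref{eq:Qmean} gives, uniformly in $i$,
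\[
q+b_i=\zeta q+(1-\zeta)\,\Q(i\in\Coal)+o(1)\in[\zeta\gamma/2,1-\zeta\gamma/2].
\]
Hence $I$ is finite and continuous near $b$. The minimality of $D$ forces $I(b)=L$, and in particular $\|b\|^2\leq L/2$.

\emph{Step 2: a test vector.} Let $\psi_s(x)=\log(1-s+se^x)-sx$, so that $\psi_s\geq0$ and $0\leq\psi_s''\leq\frac14$. With $\lambda$ as in \eqref{eq:lambda}, we have $\psi_q'(\lambda_i)=b_i$ and
\[
\ip\lambda b=L+\Psi,\qquad\Psi\coloneqq\sum_i\psi_q(\lambda_i)\geq0.
\]
Since $\sum_ib_i=0$, the mean $\bar\lambda$ of the $\lambda_i$ is $O(L/n)$. Take $\theta=\lambda-\bar\lambda\one\in\Rz$. Then $\ip\theta b=L+\Psi$, $\|\theta\|_\infty=O(1)$ and $\|\theta\|^2=O(L)$. By Taylor's theorem,
\[
\sum_i\psi_q(\theta_i)\leq\Psi-\bar\lambda\sum_ib_i+\frac{n\bar\lambda^2}8=\Psi+o(1).
\]

\emph{Step 3: comparison.} Let $V=(1-q)M_{T\wedge(q+h)}$ and $\mu=\frac{1-q}{1-q-h}$. The functions $\psi_{q+h}(\mu x)$ and $\psi_q(x)$ vanish to second order at $0$, and their second derivatives differ by $O(h)$ on bounded intervals. Optional stopping for the submartingale $e^{(1-q)M_s}$ therefore gives
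\[
\log\E[e^V]\leq\sum_i\psi_{q+h}(\mu\theta_i)=\sum_i\psi_q(\theta_i)+O(hL)\leq\Psi+o(1).
\]
In the same way $\log\E[e^{\pm V}]\leq\mu^2\|\theta\|^2/8$, so \eqref{eq:transfer} gives $\E_\Q|V|=O(L)$.

On $G_h$ we have $qX_\theta=qZM_T=(1+O(h))V$. By \eqref{eq:transfer} and \Cref{lem:bias}, the event $G_h^c$ contributes $O(\rho\sqrt L)$ to the $\Q$-means of $X_\theta$ and $V$. As $hL\to0$, we get $q\,\E_\Q[X_\theta]=\E_\Q[V]+o(1)$. Now \eqref{eq:Qmean}, \eqref{eq:transfer} and \eqref{eq:order} yield
\[
\frac{L+\Psi}{1-\zeta}\leq\log\frac1\delta+\Psi+o(1)=L+\Psi+O(\log L).
\]
This is impossible, since $L\to\infty$.\qed
\end{proof}

Together these give our main result.

\begin{theorem}\label{thm:main}
Under \eqref{eq:margin}, uniformly over all power distributions as $\alpha\to0$,
\[
\delta^*=(1+o(1))D+O\bigl(e^{-H^{-1/4}}\bigr).
\]
In particular, $\delta^*=O\bigl(\alpha+\sqrt{H/\log(1/H)}\bigr)$.
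\end{theorem}
\begin{proof}
If $L\leq H^{-1/4}$, apply \Cref{prop:upper,prop:lower}. Otherwise both $\delta^*$ and $D$ are $O(\|r\|)=O(e^{-H^{-1/4}})$. The last claim follows from \eqref{eq:order} and \Cref{lem:bias}.\qed
\end{proof}

When the size requirement exceeds the power requirement, the answer can be read directly from the powers.

\begin{theorem}\label{thm:explicit}
Suppose that $t+\gamma\leq p\leq1-\gamma$ and $H\geq2/n$. As $\alpha\to0$,
\begin{equation}\label{eq:explicit}
\delta^*\sim\min\left\{\delta>0\;\middle|\;\sum_id\Bigl(p-\frac{(1-p)(v_i-1/n)}{\delta}\,\Big\|\,p\Bigr)\leq\frac12\log\frac1H\right\},
\end{equation}
and this is $\Theta\bigl(\alpha+\sqrt{H/\log(1/H)}\bigr)$. In particular:
\begin{enumerate}
\item if $H/\alpha^2=o(\log(1/H))$, then $\delta^*\sim\frac{1-p}p\,\alpha$;
\item if $\log(1/H)=o(H/\alpha^2)$, then $\delta^*\sim\sqrt{\frac{(1-p)(H-1/n)}{p\log(1/H)}}$.
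\end{enumerate}
\end{theorem}
\begin{proof}
Here $q=p$. Let $u=v-\one/n$, so that $\|u\|^2=H-1/n\geq H/2$ and $\alpha/2\leq\|u\|_\infty\leq\alpha$. Let $B$ be the set of the first $k$ arrivals and $\xi=u(B)=S_k-p$. Sampling without replacement gives
\[
\E[\theta(B)]=0,\qquad\E[\theta(B)^2]\leq\|\theta\|^2,\qquad\E[\theta(B)\xi]=\frac{k(n-k)}{n(n-1)}\ip\theta u.
\]
The mean of a convex function of a sample sum is at most its value under sampling with replacement~\cite[Theorem~4]{hoeffding}. Hence $\E[\xi^4]\leq4H^2$.

If $S_k\geq t$ then $X_\theta=\theta(B)/(p+\xi)$, and otherwise $|\xi|>\gamma$. In both cases
\[
X_\theta=\theta(B)\Bigl(\frac1p-\frac\xi{p^2}\Bigr)+O\bigl((|X_\theta|+|\theta(B)|)\,\xi^2\bigr).
\]
Take expectations and apply Cauchy--Schwarz and \Cref{lem:bias}. As $\theta\in\Rz$ is arbitrary, we obtain $\|pr+(1-p)u\|=O(H)$. Thus $L=\frac12\log(1/H)+O(1)$, and \eqref{eq:order} gives $D=\Omega\bigl(\sqrt{H/\log(1/H)}\bigr)$. By \Cref{thm:main}, $\delta^*\sim D$.

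The number $D$ is the gauge of the convex set $\{I\leq L\}$, evaluated at $pr$. This gauge is subadditive and is $O(\|\cdot\|)$. So replacing $pr$ by $-(1-p)u$ changes it by $O(H)=o(D)$. By the convexity of $I$, multiplying $L$ by $1+o(1)$ multiplies it by $1+o(1)$. This proves \eqref{eq:explicit}, and the order follows as in \eqref{eq:order}.

In case 1 we have $1/n\leq H=o(\alpha)$. The sum in \eqref{eq:explicit} is then finite exactly when $\delta\geq\frac{1-p}p(\alpha-1/n)$, and at the endpoint it is $O(H/\alpha^2)=o(\log(1/H))$. In case 2 we have $\alpha=o(\delta)$ for all $\delta$ of the order just found. Taylor's theorem shows that the sum is $(1+o(1))\frac{(1-p)\|u\|^2}{2p\delta^2}$, and we solve for $\delta$.\qed
\end{proof}

\subsection{Keeping the contract open}
Rather than cancel an attack that lacks whales, the contract might wait for them.

\begin{definition}[Closing rule]
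A \emph{closing rule} is a randomised stopping time $K'$ of the arrival order with $K\leq K'\leq n$. The first $K'$ arrivals form the coalition. The rule is \emph{fair} if each validator $i$ expects at least $v_i$. Its \emph{cost} is $\Delta=\E[S_{K'}-S_K]$, the expected power that it spares from censorship. Let $\Delta^*$ be the least cost of a fair closing rule.
\end{definition}

\begin{theorem}\label{thm:wait}
Under \eqref{eq:margin}, as $\alpha\to0$, we have $\Delta^*\leq\delta^*=O\bigl(\Delta^*+e^{-H^{-1/4}}\bigr)$. Under the hypotheses of \Cref{thm:explicit}, $\Delta^*=\Theta(\delta^*)$.
\end{theorem}
\begin{proof}
Calling off has the same effect as $K'=n$, so $\Delta^*\leq\delta^*$. For the converse, take a fair closing rule of cost $\Delta$, and let $T'$ be the time of the $K'$-th arrival. Put
\[
s_1=1-\frac\gamma2,\qquad T_1=T\wedge s_1,\qquad T_2=T'\wedge s_1,\qquad Z_s=\frac{1-s}{v(B_s)\vee t}.
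\]
Fairness gives $\E[M_{T'}Z_{T'}]=0$, and optional stopping gives $\E[M_{T_1}Z_{T_1}]=\E[M_{T_2}Z_{T_1}]$. With $\theta^*=\sup_s|\theta(B_s)|$, it follows that
\begin{align}
\ip\theta r&=\E[M_TZ_T-M_{T'}Z_{T'}]\notag\\
&=\E[M_{T_2}(Z_{T_1}-Z_{T_2})]+O\bigl(\E[\theta^*\one\{T'>s_1\}]\bigr)=O(\E[\theta^*J]),\label{eq:wait}
\end{align}
where
\[
J\coloneqq\bigl(v(B_{T_2})-v(B_{T_1})\bigr)+\one\{T'>s_1\}+(T_2-T_1)\leq3.
\]

We bound the three terms of $J$ in turn. The first has mean at most $\Delta$. By \Cref{lem:conc} and Hoeffding's inequality, outside an event of probability $O(e^{-c/H})$ we have $S\leq1-7\gamma/8$ and $|v(B_{s_1})-s_1|\leq\gamma/8$. There, $T'>s_1$ implies $S_{K'}-S\geq\gamma/4$, which controls the second term. For the third, the compensator of $v(B_s)$ gives
\[
\Delta\geq\E\int_{T_1}^{T_2}\frac{1-v(B_s)}{1-s}\,ds\geq\E\bigl[(T_2-T_1)(1-v(B_{s_1}))\bigr],
\]
and $1-v(B_{s_1})\geq3\gamma/8$ outside the same event. Hence $\E[J]=O(\Delta+e^{-c/H})$.

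For $\theta=e_i-\one/n$ we have $\theta^*\leq1$, so \eqref{eq:wait} gives $\|r\|_\infty=O(\E[J])$.

Now take $\theta=r/\|r\|$. Hoeffding's lemma gives $\E[e^{xM_{1/2}}]\leq e^{x^2/2}$ for all real $x$. Doob's inequality on $[0,\frac12]$ and the symmetry $U_i\mapsto1-U_i$ then give $\Prob(\theta^*>y)\leq4e^{-y^2/2}$. Splitting \eqref{eq:wait} at $y=2\sqrt L$, we get
\[
\|r\|=O\bigl(\sqrt L\,\E[J]+\|r\|^2\bigr).
\]
Since $\|r\|\to0$, \eqref{eq:order} gives $D=O(\E[J])$. The claims follow from \Cref{thm:main,thm:explicit}.\qed
\end{proof}

\section{Numerical examples}\label{sec:numerics}
We take $t=\frac12$ and use the stake shares and validator counts reported in~\cite{jiang}. For Ethereum we average the two largest shares, which gives $n=10040$, $w=2$ and $\alpha=0.153$. For Solana we average the ten largest, which gives $n=1397$, $w=10$ and $\alpha=0.02251$. The minnows share the remaining power equally.

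Every row of \Cref{tab:numbers} has $k\varepsilon\geq t$. So $K=k$, and each entry is obtained from the $w+1$ hypergeometric probabilities of $N_K$ without simulation.

\begin{table}[htbp]
\centering
\begin{tabular}{l@{\quad}r@{\quad}c@{\quad}c@{\quad}c}
 & $k$ & $\Phi/(\alpha w)$ & Rule \eqref{eq:closed} & $\delta^*$\\
\hline
Ethereum & $7232$ & $0.952$ & $10.6\%$ & $4.8\%$\\
Ethereum & $8032$ & $0.969$ & $7.1\%$ & $3.1\%$\\
Ethereum & $9036$ & $0.986$ & $3.3\%$ & $2.1\%$\\
Solana & $978$ & $0.993$ & $8.6\%$ & $1.5\%$
\end{tabular}
\caption{The whales' relative return under the original attack, and the call-off probabilities of the closed-form rule and of the optimal rule of \Cref{prop:whales}.}
\label{tab:numbers}
\end{table}

The first row is the coalition size from which~\cite{jiang} prove that Ethereum's whales lose. At that size neither whale joins with probability $0.078$. The optimal contract calls off about $61\%$ of those attacks and launches all the others.

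\section{Discussion and implications}\label{sec:discussion}
The whales' loss in~\cite{jiang} depends on the contract launching every attack that meets the thresholds. If there is no big player, an attacker who can commit to a call-off rule can remove the loss for all validators at once. When powers are small and the thresholds are bounded away from $1$, this sacrifices a vanishing fraction of the attacks. A defence should therefore not rely on the expected loss alone. Three questions remain.

\paragraph{Commitment and risk.}
Once a coalition has formed, its members would prefer to ignore a call-off. We assumed that the contract can bind them, for instance by deposits. Fairness also makes risk-neutral validators indifferent to the attack, not strictly in favour of it. It would be interesting to know how large an outside bounty is needed to win over risk-averse ones.

\paragraph{Private voting powers.}
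Our optimal rules use the whole vector $v$. The proof of \Cref{thm:exist} shows that launching with probability $S/(n-K)$ is also fair, and this needs only $n$ and the members' powers. It rarely launches, however. We do not know the price of fairness when absent validators' powers are unknown, or when powers are self-declared as in~\cite{yeo}.

\paragraph{Computation and waiting.}
\Cref{prop:dual} reduces the optimal weights to a concave maximisation in $n-1$ variables, whose complexity we have not studied. \Cref{thm:wait} gives the order of $\Delta^*$, and its leading constant is open.

\end{document}
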